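# Node-Private Matching via Market-Clearing Graph Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node-stable projection reduces a graph to bounded degree so that adding one vertex barely changes the distribution of the edges kept among the others. Aden-Ali, Sealfon, Smith, Steinke and Ullman built one from a randomized greedy scan. It ignores the value of edges and guarantees half of the largest possible edge count. We show that the same degree slack, up to logarithmic factors, suffices to solve the two classical matching problems under node stability.

We consider simple graphs with $m$ edges and labels in a public set $[n]$, a degree bound $D$, and parameters $\varepsilon,\delta\in(0,1)$. Both of our projections have output degree at most $D+k$, where $k=\widetilde O(\sqrt D/\varepsilon+1/\varepsilon^2)$. For edge weights in $\{1,\dots,W\}$, the first keeps at least the weight of a *maximum-weight* subgraph of degree at most $D$, in time $\mathrm{poly}(n,W)$. When each vertex ranks its neighbors by distinct integer scores from a public range, the second outputs a *Gale–Shapley stable* matching for capacities between $D$ and $D+k$, in time $\widetilde O(m+nk)$. For the second task the slack is optimal up to logarithmic factors when $\varepsilon\ge D^{-1/2}$ and $\delta\le\varepsilon/(5\sqrt D)$.

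Both results follow from one algorithm for market-clearing prices, in which the prices of all other vertices are jointly private with respect to any single vertex.

## 1 Introduction

When records are shared by pairs of people, private learning usually begins by limiting the number of records per person. This step, called contribution bounding, is a matching problem: choose a subgraph of maximum degree $D$. It decides what data the learner sees, so we would like to solve it well. A curator may want the most valuable records, or each user may want a say in which of her records survive.

Good matchings are fragile, however. One new vertex displaces some edges, their endpoints find replacements, and the changes spread through the graph. Aden-Ali, Sealfon, Smith, Steinke and Ullman [ASSSU26] showed how to stop these cascades for *greedy* matching. Their algorithm visits each pair once and never revises a decision. Optimal and stable matchings are found by revising decisions many times, and a single vertex can take part in many of those revisions.

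**This paper.** We show that these global solutions can be made node-stable as well.

- We compute approximately market-clearing prices on arbitrary graphs, protecting every vertex, with degree slack $\widetilde O(\sqrt D/\varepsilon+1/\varepsilon^2)$ (Section 3).
- We derive node-stable projections that reach the optimal weight or respect all users' preferences, and an approximately truthful mechanism for matching markets with large capacities (Section 4).
- We prove a nearly matching lower bound on the slack for the preference problem (Section 5).

### 1.1 Background: projections and private matching

**Graph projections.** Projections onto bounded-degree graphs have been used in node differential privacy (node-DP) since [BBDS13, KNRS13]; see also [DLL16, JSW24]. Following [ASSSU26], call a randomized map $\mathcal P$ *$(\varepsilon,\delta)$-distributionally node-stable* if

$$\mathcal P(G)\approx_{\varepsilon,\delta}\mathcal P(G')_{-v^*}\qquad\text{whenever }G=G'_{-v^*}.$$

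Any node-DP algorithm for bounded-degree graphs can safely be run on the output of such a projection. The construction in [ASSSU26] has slack $\widetilde O(\sqrt D/\varepsilon+1/\varepsilon^2)$ and reads only the topology. The same paper uses a weight-sorted greedy scan to stabilize the *total* retained weight, though not the retained edges.

**Private matching.** Hsu, Huang, Roth, Roughgarden and Wu [HHRRW16] introduced private prices as a way to coordinate a matching. For $n$ unit-demand buyers with values in $[0,1]$, they obtain welfare $\mathrm{OPT}-\alpha n$ when each good has supply $\widetilde\Omega(1/(\alpha^3\varepsilon))$. Kannan, Morgenstern, Roth and Wu [KMRW15] compute private admission cutoffs for school choice. Their slack grows with the square root of the length of the students' preference lists.

Both papers protect the side of the market that responds to prices. Under node privacy, the vertices that *set* prices need protection too.

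For general graphs, Dinitz, Li, Liu and Zhou [DLLZ25] retain a $1/(2+\eta)$ fraction of the optimal edge count under pure, local *edge* privacy. They list weighted edges as a further direction.

### 1.2 Our results

Give each vertex a price in $\{0,\dots,J\}$. Let each edge be kept or dropped by a monotone rule that depends on the prices of its endpoints. We require that raising a price by one drops at most one edge, which amounts to breaking ties. Throughout, $\widetilde O$ hides powers of $\log(nJ/\delta)$.

**Theorem 1.1** (Informal version of Theorem 3.1). *For any such rules and any $\varepsilon,\delta\in(0,1)$, one can compute prices in time $\mathrm{poly}(n,J)$ with the following properties, where $k=\widetilde O(\sqrt D/\varepsilon+1/\varepsilon^2)$.*

1. *(Clearing) Every vertex keeps at most $D+k$ edges, and every vertex with a positive price keeps at least $D$.*
2. *(Stability) Adding a vertex with arbitrary edges changes the joint distribution of all other prices by at most $(\varepsilon,\delta)$.*

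Two choices of rule give our projections.

**Theorem 1.2** (Informal version of Theorems 4.1 and 4.2). *There are $(\varepsilon,\delta)$-distributionally node-stable projections that leave $D$-bounded graphs unchanged, have output degree at most $D+k$, and satisfy, respectively:*

1. *For weights in $\{1,\dots,W\}$, the output weighs at least as much as every $D$-bounded subgraph. Here $J=n^4W$.*
2. *For preferences given by distinct scores in $\{0,\dots,J-1\}$, every dropped edge has an endpoint that keeps at least $D$ edges and prefers all of them to the dropped one.*

Neither statement needs bipartiteness or a bound on the input degrees.

| Approach | Protects | Quality of the matching |
|---|---|---|
| [HHRRW16] | buyers | welfare $\mathrm{OPT}-\alpha n$ |
| [KMRW15] | students | stable, with slack depending on list length |
| [DLLZ25] | edges | $1/(2+\eta)$ of the optimal edge count |
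| [ASSSU26] | all vertices | half of the optimal edge count, slack $\widetilde O(\sqrt D)$ |
| **Theorem 4.1** | all vertices | the optimal weight, slack $\widetilde O(\sqrt D)$ |
| **Theorem 4.2** | all vertices | stable, slack $\widetilde O(\sqrt D)$ |

*Table 1: Guarantees for private matching, with $\varepsilon$ constant.*

**Tightness.** The second guarantee of Theorem 1.2 requires $3k+1\ge\min\{D,\sqrt D/(6\varepsilon)\}$ when $\delta\le\varepsilon/(5\sqrt D)$ and $n,J\ge4D^2$ (Theorem 5.1).

**Incentives.** No exactly stable mechanism is truthful for both sides of a market [Rot82]. The large-market results of [IM05, KP09] assume random preferences, and [KMRW15] treats worst-case preferences for students only. Suppose all $n$ agents have a common capacity $C=\Omega(\alpha^{-4}\log^{11}n)$. We obtain a mechanism that is stable up to an $\alpha$ fraction of empty places and approximately truthful for *every* agent with additive values (Corollary 4.4). Exact stability allows a gain of nearly a factor of two at every capacity (Proposition 4.5).

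**Limitations.** We assume a trusted curator, $\delta>0$, and public ranges for labels and scores. Our logarithmic factors are larger than those of [ASSSU26]. The running time for weights is pseudopolynomial.

### 1.3 Technical overview

**Hidden equilibria.** We replace each capacity by a *supply curve*, under which a vertex accepts slightly more edges at higher prices. In each of polylogarithmically many rounds, we compute an exact equilibrium internally and measure each vertex's degree with noise. The vertex then recenters its curve and doubles its slope. Eventually the curve is a vertical step, which fixes the price. The cascades all occur inside the equilibrium computation, so only the measurements consume privacy budget.

**Convergence.** Equilibrium degrees are nonexpansive in $\ell_1$ under perturbations. This controls total error, but the noise from many vertices can still accumulate at one. Such a vertex *resets* to a nearly flat curve and starts over. A reset requires much more error than one vertex creates in a round, and vertices with fixed prices create none. The process therefore settles geometrically fast.

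**From $D$ to $\sqrt D$.** The main obstacle is specific to node privacy. A new vertex takes up to $D+k$ edges, and the resulting changes can merge at one other vertex. Even the $\ell_2$ sensitivity of the degrees can thus be as large as the whole height of a supply curve. Noise of that size makes the measurement useless.

We handle this by comparing the new vertex with a uniform shift of all capacities by $\theta$, in opposite directions on the two sides of the bipartite double cover. Its effect lies between the effects of the shifts $\theta-1$ and $\theta+1$. Averaging over $\theta$ makes this bound telescope. The averaged measurements have logarithmic $\ell_\infty$ sensitivity and $\ell_1$ sensitivity $O(D+k)$, hence $\ell_2$ sensitivity $\widetilde O(\sqrt{D+k})$.

**Earlier ideas.** Our equilibrium computation is deferred acceptance [GS62, KC82] in cutoff form [AL16]. The comparison lemma is a discrete instance of the Crandall–Tartar principle [CT80]. It is closely related to the rural hospitals theorem [Rot86] and to the degree-list analyses of [RS16, DLL16, ASSSU26]. Steepening the curves is inspired by iterative localization in private optimization [FKT20]. The new ingredients are the reset analysis and the averaging over shifts.

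### 1.4 AI disclosure

The results and text of this paper were produced by an AI system. The proofs have not been independently reviewed.

## 2 Preliminaries

Graphs are simple, with $V\subseteq[n]$ and $m=|E|$. The integers $n\ge2$, $J\ge1$ and $1\le D\le n$ are public. A graph is *$D$-bounded* if its degrees are at most $D$.

We write $x_+=\max\{x,0\}$, and $\operatorname{clip}_R(x)$ for the point of $[-R,R]$ nearest to $x$. The notation $X\approx_{\varepsilon,\delta}X'$ means that $\Pr[X\in S]\le e^\varepsilon\Pr[X'\in S]+\delta$ for all events $S$, and likewise with $X$ and $X'$ exchanged. Running times count arithmetic operations, evaluations of edge rules and Gaussian samples at unit cost.

**Definition 2.1** (Market). A *market* is a graph with a capacity $b_u\in\{0,\dots,D\}$ at each vertex and a rule $x_{uv}:\{0,\dots,J\}^2\to\{0,1\}$ on each edge, where $x_{uv}(i,j)=x_{vu}(j,i)$. We require:

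1. *(Monotonicity)* Each rule is nonincreasing in both arguments, with $x_{uv}(0,0)=1$ and $x_{uv}(J,\cdot)=0$.
2. *(Unit steps)* For each $u$ and each $i<J$, at most one neighbor $v$ has $x_{uv}(i,\cdot)\ne x_{uv}(i+1,\cdot)$.

The market $G_{-v^*}$ is obtained by deleting $v^*$ and its edges. All other rules and capacities stay the same.

**Definition 2.2** (Clearing prices). For $p\in\{0,\dots,J\}^V$, let $G[p]$ be the spanning subgraph whose edges satisfy $x_{uv}(p_u,p_v)=1$. The prices are *$k$-clearing* if $\deg_{G[p]}(u)\le b_u+k$ for every $u$, and $\deg_{G[p]}(u)\ge b_u$ whenever $p_u>0$.

We use the standard composition bound for Gaussian noise.

**Fact 2.3** ([BS16]). *Suppose two adaptive processes each output $T$ vectors. Given any common history, suppose their next outputs are $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(\mu',\sigma^2I)$, with $\|\mu-\mu'\|_2\le\Delta$. Let $\rho=T\Delta^2/(2\sigma^2)$. For every $\delta'\in(0,1)$, the two transcripts are $(\rho+2\sqrt{\rho\ln(1/\delta')},\,\delta')$-indistinguishable.*

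## 3 Node-Stable Clearing Prices

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1)$ and $\kappa=\log^{11/2}(nJ/\delta)/\varepsilon$. There is an integer*

$$k=k(n,J,D,\varepsilon,\delta)=O(\kappa\sqrt D+\kappa^2)$$

*and a randomized algorithm mapping each market $G$ to prices $p(G)$ such that:*

1. *(Clearing) With probability $1$, the prices are $k$-clearing.*
2. *(Efficiency) The running time is $\mathrm{poly}(n,J)$.*
3. *(Stability) If $G=G'_{-v^*}$, then $p(G)\approx_{\varepsilon,\delta}(p_u(G'))_{u\ne v^*}$. Consequently $G\mapsto G[p(G)]$ is $(\varepsilon,\delta)$-distributionally node-stable.*

We use the following parameters, without optimizing constants:

$$L=\lceil\log_2(4n(J+2n))\rceil,\qquad T=\lceil2L\ln(4nL)\rceil+2,\qquad Q=\frac{48000\,TL\ln(32nT/\delta)\ln(2/\delta)}{\varepsilon^2},$$

$$s=\big\lceil\sqrt{QD}+1500(T+1)LQ\big\rceil,\qquad R=750Ls,\qquad k=2(T+1)R,\qquad B=D+k.$$

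Here $L$ is the number of possible slopes, $T$ is the number of rounds, $s$ bounds the noise, and $2R$ is the height of a supply curve.

Since $TL=O(\log^3(nJ))$, the value $k$ has the stated order. The definition of $s$ also gives

$$s^2\ge QD+1500(T+1)LQs=QB.\tag{1}$$

If $k\ge n$, the all-zero prices satisfy the theorem. From now on we assume $k<n$.

### 3.1 Equilibria with supply curves

Extend each rule to $\mathbb Z^2$ by clamping its arguments to $[0,J]$. The *double cover* of $G$ has two copies $u^+$ and $u^-$ of each vertex, with signs $\operatorname{sgn}(u^\pm)=\pm1$. Each edge $uv$ gives the edges $u^+v^-$ and $u^-v^+$, which inherit its rule.

Given integer prices $p$ and integer *offsets* $a$ on the copies, the *load* of a copy $w$ is

$$y_w=\deg_w(p)+(-p_w)_++a_w,$$

where $\deg_w(p)$ counts the kept edges at $w$. The middle term lets a vertex with few edges fill its capacity by using a negative price. By the unit-step condition, changing one price by one changes that copy's load by at most one. It changes at most one other load, also by one.

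A *supply curve* is a nondecreasing function $c_u:\mathbb Z\to\{R,\dots,B-R\}$, used by both copies of $u$. A point $(i,y)$ *lies on* $c_u$ if $c_u(i)\le y\le c_u(i+1)$. The prices $p$ are an *equilibrium for $a$* if $(p_w,y_w)$ lies on the curve of $w$ for every copy $w$.

**Lemma 3.2** (Existence). *If $\|a\|_\infty\le R$, there is an equilibrium with all prices in $[-B,J]$. It can be found with at most $2n(J+B)$ unit price changes.*

*Proof.* Start the positive copies at $-B$ and the negative copies at $J$. Apply the following moves while either is possible:

- Raise the price of a positive copy with $y_w>c_w(p_w+1)$.
- Lower the price of a negative copy with $y_w<c_w(p_w)$.

A copy has load at most $R$ at price $J$, and at least $B-R$ at price $-B$. So prices remain in $[-B,J]$, and the process ends within the stated number of moves.

Initially every positive copy satisfies $y_w\ge c_w(p_w)$, and every negative copy satisfies $y_w\le c_w(p_w+1)$. A copy's own move preserves its inequality, because its load changes by at most one. Moves by other copies can only increase positive copies' loads and decrease negative copies' loads. Hence both inequalities hold at every copy when the process ends. ∎

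**Lemma 3.3** (Comparison). *Fix the curves. Let $p,p'$ be equilibria for arbitrary offsets $a,a'$, with loads $y,y'$. Then*

$$\sum_w\big(\operatorname{sgn}(w)(y_w-y'_w)\big)_+\le\sum_w\big(\operatorname{sgn}(w)(a_w-a'_w)\big)_+.$$

*In particular, $\|y-y'\|_1\le\|a-a'\|_1$.*

*Proof.* If $p_w>p'_w$, then $y_w\ge c_w(p_w)\ge c_w(p'_w+1)\ge y'_w$. So $p_w-p'_w$ and $y_w-y'_w$ never have strictly opposite signs.

Let $S$ be the set of copies at which $\operatorname{sgn}(w)(p_w-p'_w)$ or $\operatorname{sgn}(w)(y_w-y'_w)$ is positive. Both quantities are nonnegative on $S$ and nonpositive outside it. The left side of the lemma therefore equals $\sum_{w\in S}\operatorname{sgn}(w)(y_w-y'_w)$.

Expand the loads in this sum.

- An edge with both ends in $S$ contributes zero, since its ends have opposite signs.
- If only its positive end is in $S$, both ends have $p\ge p'$. The edge contributes at most zero, by monotonicity.
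- If only its negative end is in $S$, both ends have $p\le p'$. The edge is counted with a minus sign and again contributes at most zero.
- The terms $(-p_w)_+$ contribute at most zero, since they are nonincreasing in $p_w$.

Only the offsets remain, which proves the inequality. Adding the same inequality with the two equilibria exchanged gives the $\ell_1$ bound. ∎

In particular, the offsets determine the equilibrium loads. For an integer $|\theta|\le R$, let $a^\theta_w=\operatorname{sgn}(w)\theta$, and let $\ell_u(\theta)$ be the load of $u^+$ under $a^\theta$. By Lemma 3.3, $\ell_u$ is nondecreasing. Exchanging the two sides of the cover shows that the load of $u^-$ under $a^\theta$ is $\ell_u(-\theta)$.

### 3.2 The algorithm

Each vertex stores a *target* $t_u$, a *center* $z_u$ and a *level* $h_u\in\{0,\dots,L-1\}$. These integers define its curve:

$$c_u(i)=t_u+\operatorname{clip}_R\big(\lfloor\lambda_u(i-z_u-\tfrac12)\rfloor\big),\qquad\lambda_u=2R\cdot2^{-h_u}.\tag{2}$$

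> **Algorithm 1: Node-stable clearing prices**
>
> Set $\sigma=s/\sqrt{2\ln(32nT/\delta)}$. Initialize $(t_u,z_u,h_u)=(b_u+k/2,\,0,\,L-1)$ for every $u$.
>
> For each round $r=1,\dots,T$:
>
> 1. Using the current curves, compute $\ell_u(\theta)$ for all $u$ and all $|\theta|\le s$.
> 2. Draw independent $\xi_u^+,\xi_u^-\sim\mathcal N(0,\sigma^2)$. Replace any draw of magnitude greater than $s$ by zero. Set
> $$Y_u^\pm=\frac1s\sum_{\theta=1}^s\ell_u(\pm\theta)+\xi_u^\pm.$$
> 3. For each $u$, let $t'_u$ be the integer in $[t_u-R,t_u+R]$ nearest to $Y_u^+$.
>    - If $|Y_u^+-t_u|\ge R/3$ or $|Y_u^--t_u|\ge R/3$, *reset* the state of $u$ to $(t'_u,0,L-1)$.
>    - Otherwise let $z'_u$ be the least integer such that $(z'_u,t'_u)$ lies on $c_u$. Set the state to $(t'_u,z'_u,(h_u-1)_+)$.
>
> Return the centers $z_u$, clamped to $[0,J]$.

In the last case $|t'_u-t_u|\le R/3$, so $z'_u$ exists.

A target moves by at most $R$ per round, whatever the noise. Thus every curve used in the $T$ rounds satisfies

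$$b_u+R\le c_u(i)\le b_u+k-R,\tag{3}$$

and is a valid supply curve.

The two extreme levels have simple curves. At level $0$, the curve equals $t_u-R$ for $i\le z_u$ and $t_u+R$ for $i>z_u$. Just after a reset, our choice of $L$ gives $\lambda_u(J+B+1)\le1$. In that case $c_u(i)\in\{t_u-1,t_u\}$ for all $i\in[-B,J]$.

### 3.3 Items 1 and 2: analyzing correctness and running time

The correctness proof is deterministic and uses only $|\xi_u^\pm|\le s$.

Call a vertex *quiet* in a round if it starts at level $0$ and is not reset. Otherwise call it *active*. Let $A_r$ be the set of active vertices in round $r$, and let $X_r$ be the number of resets. Within a round, write

$$y_u=\ell_u(0),\qquad e_u=\ell_u(s)-\ell_u(-s).$$

We add a superscript when the round matters. Monotonicity of $\ell_u$ and integrality give

$$|Y_u^\pm-y_u|\le e_u+s,\qquad|t'_u-y_u|\le e_u+s.\tag{4}$$

We also have $Y_u^--s\le y_u\le Y_u^++s$. So a vertex that is not reset satisfies

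$$|y_u-t_u|<R/3+s,\qquad|t'_u-t_u|\le R/3.\tag{5}$$

Let $p$ be the equilibrium for zero offsets given by Lemma 3.2. If $u$ is quiet, (5) places its load strictly inside the vertical step of its curve. Hence

$$p_{u^+}=p_{u^-}=z_u=z'_u.\tag{6}$$

The next two claims show that only active vertices create error.

**Claim 3.4** (Spread). *In round $r$,*

$$\sum_{u\in A_r}e_u+\sum_{u\notin A_r}|e_u-2s|\le2s|A_r|.$$

*Proof.* Let $a$ equal $a^s$ on the copies of quiet vertices, and zero elsewhere. By (5), the loads $y_u\pm s$ of a quiet vertex remain within its vertical step. So $p$ is also an equilibrium for $a$.

Compare it with an equilibrium for $a^s$. By Lemma 3.3, the load vectors are at $\ell_1$ distance at most $2s|A_r|$. An active vertex contributes $|\ell_u(s)-y_u|+|\ell_u(-s)-y_u|=e_u$ to that distance. A quiet vertex contributes $|\ell_u(s)-y_u-s|+|\ell_u(-s)-y_u+s|\ge|e_u-2s|$. ∎

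**Claim 3.5** (Drift). *For $r<T$, we have $\sum_u|y_u^{r+1}-y_u^r|\le26s|A_r|$.*

*Proof.* For each copy, we move its point $(i,y)=(p_w,y_u)$ to a nearby point $(i',y')$ on its new curve. Quiet vertices need no move, by (5) and (6). For active vertices we show that one can achieve

$$|i'-i|\le1,\qquad|y'-y|\le3|y-t'|+3,\tag{7}$$

where we drop the subscript $u$.

If the vertex is reset, take $i'=i$ and let $y'\in\{t'-1,t'\}$ be the value of the new curve at $i$.

Otherwise its slope changes from $\lambda$ to $2\lambda$. Put $g(j)=\lambda(j-z-\frac12)$. Both $(i,y)$ and $(z',t')$ lie on the old curve. By (5), both heights are strictly between $t-R$ and $t+R$, so

$$\lfloor g(i)\rfloor\le y-t\le\lfloor g(i+1)\rfloor,\qquad\lfloor g(z')\rfloor\le t'-t\le\lfloor g(z'+1)\rfloor.$$

Obtain $i'$ by moving $i$ one step toward $z'$, or take $i'=i$ if $i=z'$. Subtracting the displayed inequalities gives $\lambda|i'-z'|\le|y-t'|+1$. Set

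$$y'=t'+\operatorname{clip}_R\big(\lfloor2\lambda(i'-z')\rfloor\big).$$

Then $(i',y')$ lies on the new curve, and $|y'-t'|\le2|y-t'|+3$. This proves (7).

By (4), (7) and Claim 3.4, the chosen heights differ from the old loads by a total of at most

$$2\sum_{u\in A_r}(3e_u+6s)\le24s|A_r|.$$

The price changes alter the zero-offset loads by a total of at most $4|A_r|$. So there are offsets of $\ell_1$ norm at most $28s|A_r|$ under which the prices $i'$ produce exactly the loads $y'$. These prices are then an equilibrium for the new curves.

By Lemma 3.3, the new zero-offset equilibrium loads are within $28s|A_r|$ of the chosen heights. They are therefore within $52s|A_r|$ of the old loads. Each vertex is counted twice in this total, which gives the claim. ∎

**Claim 3.6** (Few resets). *For $r<T$, we have $LX_{r+1}\le(|A_r|+|A_{r+1}|)/8$.*

*Proof.* Suppose $u$ is reset in round $r+1$. Applying (4) in both rounds gives

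$$R/3\le(e_u^{r+1}+s)+|y_u^{r+1}-y_u^r|+(e_u^r+s).$$

Since $R/3-6s\ge244Ls$, it follows that

$$244Ls\le(e_u^{r+1}-2s)_++|y_u^{r+1}-y_u^r|+(e_u^r-2s)_+.$$

Sum over the reset vertices. Claims 3.4 and 3.5 give $244LX_{r+1}\le2|A_{r+1}|+28|A_r|$. ∎

**Item 1.** Let $\Psi_r$ be the sum of the levels after $r-1$ rounds. An active vertex either loses one level or is reset and gains at most $L-1$. Therefore

$$\Psi_{r+1}\le\Psi_r-|A_r|+LX_r,\qquad\Psi_r\le L|A_r|.$$

Define $\Phi_r=\Psi_r+|A_{r-1}|/4$. For $2\le r\le T$, Claim 3.6 yields

$$\Phi_{r+1}\le\Phi_r-\tfrac58|A_r|-\tfrac18|A_{r-1}|\le\Big(1-\frac1{2L}\Big)\Phi_r.$$

As $\Phi_2\le nL$, our choice of $T$ gives $\Phi_{T+1}<1/4$. Thus $A_T$ is empty.

By (6), both copies of every vertex have price $z_u$ in the last round. The equilibrium on the double cover therefore describes a subgraph of $G$. Writing $p(G)$ for the clamped centers, (3) gives

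$$b_u\le\deg_{G[p(G)]}(u)+(-z_u)_+\le b_u+k.$$

The term $(-z_u)_+$ is zero when $p_u(G)>0$. So the prices are $k$-clearing.

**Item 2.** Each round applies Lemma 3.2 to $2s+1$ offset vectors. Since $s,T\le k<n$ and $B<2n$, the total time is $\mathrm{poly}(n,J)$.

### 3.4 Item 3: analyzing stability

Fix $G=G'_{-v^*}$. We first bound the sensitivity of one round.

**Lemma 3.7** (Sensitivity of averaged loads). *Give the common vertices the same supply curves in $G$ and $G'$, each with values in an interval of length $2R$. Give $v^*$ any supply curve. Let $\mu$ and $\mu'$ be the vectors*

$$\Big(\frac1s\sum_{\theta=1}^s\ell_u(\pm\theta)\Big)_{u\ne v^*,\ \pm}$$

*for $G$ and $G'$, respectively. Then*

$$\|\mu-\mu'\|_1\le2B,\qquad\|\mu-\mu'\|_\infty\le2R/s,\qquad\|\mu-\mu'\|_2^2\le3000LB.$$

*Proof.* Write $\ell'$ for the loads in $G'$. Fix $|\theta|\le s$ and take an equilibrium of $G'$ for $a^\theta$. Let $g_w\in\{0,1\}$ indicate whether $w$ has a kept edge to a copy of $v^*$.

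Restricted to the common vertices, these prices are an equilibrium of $G$ for the offsets $a^\theta+g$, with the same loads. Each copy of $v^*$ has degree at most $B-R+|\theta|\le B$, so $\|g\|_1\le2B$. Lemma 3.3 gives

$$\sum_{u\ne v^*}\big(|\ell'_u(\theta)-\ell_u(\theta)|+|\ell'_u(-\theta)-\ell_u(-\theta)|\big)\le2B.$$

Averaging over $\theta=1,\dots,s$ proves the $\ell_1$ bound.

Next, $\theta-1\le\operatorname{sgn}(w)(a_w^\theta+g_w)\le\theta+1$ for every $w$. The one-sided inequality of Lemma 3.3 therefore gives

$$\ell_u(\theta-1)\le\ell'_u(\theta)\le\ell_u(\theta+1).$$

Over any $s$ consecutive values of $\theta$, the resulting upper and lower bounds on $\sum_\theta(\ell'_u(\theta)-\ell_u(\theta))$ telescope. Each is a difference of two values of $\ell_u$, so it has magnitude at most $2R$. This proves the $\ell_\infty$ bound.

Finally, $\|\mu-\mu'\|_2^2\le\|\mu-\mu'\|_1\|\mu-\mu'\|_\infty\le4BR/s=3000LB$. ∎

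Consider first the version of Algorithm 1 that does not truncate its Gaussian draws. It still satisfies (3). Let the *transcript* be the list of measurements $Y_u^\pm$ at all vertices $u\ne v^*$.

Fix all noise draws of $v^*$ in the execution on $G'$. The transcript of the earlier rounds determines the states of the common vertices, in the same way in both executions. By induction, it also determines the state of $v^*$.

Given a common history, the next measurements are thus Gaussian with covariance $\sigma^2I$, and their means satisfy Lemma 3.7. By (1), Fact 2.3 applies with

$$\rho=\frac{3000\,TLB}{2\sigma^2}\le\frac{\varepsilon^2}{16\ln(2/\delta)}.$$

The transcripts are therefore $(\varepsilon,\delta/2)$-indistinguishable. This remains true after averaging over the noise of $v^*$.

Truncation changes either execution with probability at most $4nTe^{-s^2/(2\sigma^2)}=\delta/8$. Restoring it raises the additive term to at most $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$.

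The prices of the common vertices are a function of the transcript. The kept edges among those vertices are a function of their prices and of $G$. This proves Item 3 and completes the proof of Theorem 3.1. ∎

## 4 Applications to Contribution Bounding and Matching Markets

As in [ASSSU26], a *$(D,D+k)$-projection* always returns a $(D+k)$-bounded spanning subgraph and is the identity on $D$-bounded graphs.

With all capacities equal to $D$, the map $G\mapsto G[p(G)]$ is such a projection. Indeed, a dropped edge has an endpoint with a positive price, and that endpoint keeps at least $D$ other edges. It remains to choose the rules.

### 4.1 Keeping the optimal weight

Let $\mathrm{OPT}_D(G)$ be the largest weight of a $D$-bounded subgraph of $G$.

**Theorem 4.1.** *Consider graphs with weights in $\{1,\dots,W\}$, where $W$ is public. Let $k=k(n,n^4W,D,\varepsilon,\delta)$. There are $(\varepsilon,\delta)$-distributionally node-stable algorithms, running in time $\mathrm{poly}(n,W)$, with the following guarantees.*

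1. *The first is a $(D,D+k)$-projection whose output always has weight at least $\mathrm{OPT}_D(G)$.*
2. *If $k\le D$, the second always returns a $D$-bounded subgraph of weight at least $(1-k/D)\,\mathrm{OPT}_D(G)$.*

*Proof.* For $v\in[n]$, put $\varphi_v(i)=\lfloor(i+v-1)/n\rfloor$. Take $J=n^4W$ and define

$$x_{uv}(i,j)=\mathbf 1\big[\varphi_v(i)+\varphi_u(j)<n^3w_{uv}\big].$$

These rules satisfy the monotonicity condition. They have unit steps because $\varphi_v(i)\ne\varphi_v(i+1)$ only if $n$ divides $i+v$. Each rule depends only on its own edge, so deleting a vertex leaves the other rules unchanged.

Apply Theorem 3.1. Let $\chi\in\{0,1\}^E$ indicate the kept edges, and put $\pi_u=p_u/n^4$. Since $|\varphi_v(i)-i/n|<1$, a kept edge has $w_{uv}>\pi_u+\pi_v-2/n^3$. A dropped edge has $w_{uv}<\pi_u+\pi_v+2/n^3$.

Let $f\in[0,1]^E$ have degree at most $b_u$ at each vertex $u$. Then

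$$\sum_ew_e(f_e-\chi_e)\le\sum_u\pi_u\big(\deg_f(u)-\deg_\chi(u)\big)+\frac{2m}{n^3}<\frac1n.$$

The last step uses that $\pi_u>0$ implies $\deg_\chi(u)\ge b_u$.

For part 1, take $b_u=D$ and let $f$ indicate an optimal subgraph. For part 2, take $b_u=D-k$ and multiply that indicator by $1-k/D$. In both cases the left side is a multiple of $1/D$. It is less than $1/n\le1/D$, so it is at most zero. ∎

### 4.2 Respecting every user's preferences

In a *scored graph*, each vertex $u$ gives its neighbors distinct scores $\mathrm{sc}_u(v)\in\{0,\dots,J-1\}$ and prefers higher scores. Deleting a vertex leaves all other scores unchanged.

A subgraph $H$ is *$D$-pairwise-stable* if every omitted edge has an endpoint that has at least $D$ edges in $H$ and prefers all of them to the omitted edge. This is Gale–Shapley stability for the capacities $\max\{D,\deg_H(u)\}$.

**Theorem 4.2.** *Let $k=k(n,J,D,\varepsilon,\delta)$. Scored graphs admit an $(\varepsilon,\delta)$-distributionally node-stable $(D,D+k)$-projection whose output is always $D$-pairwise-stable. It runs in time $\widetilde O(m+nk)$.*

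*Proof.* Use capacities $D$ and the rules

$$x_{uv}(i,j)=\mathbf 1\big[i\le\mathrm{sc}_u(v)\text{ and }j\le\mathrm{sc}_v(u)\big].$$

Distinctness of the scores gives unit steps. If $uv$ is dropped, then, say, $p_u>\mathrm{sc}_u(v)\ge0$. So $u$ keeps at least $D$ edges, each of score at least $p_u$.

For the running time, observe that increasing $\theta$ by one preserves the invariants in the proof of Lemma 3.2. All equilibria of a round can therefore be found in one sweep from $\theta=-s$ to $\theta=s$. Each price moves in only one direction during this sweep.

While a price moves between two consecutive scores in its vertex's list, no edge changes. A binary search therefore either finds where the copy stops or takes it past the next score. There are $O(m)$ score crossings in the sweep. A stopped copy restarts only when $\theta$ changes or a neighbor's crossing changes its load. So a round needs $O(m+ns)$ searches, and there are $T=O(\log^2(nJ))$ rounds. ∎

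### 4.3 Using the projections as preprocessing

The composition argument of [ASSSU26] applies even though our projections read edge attributes.

**Corollary 4.3.** *Let $\mathcal P$ be the projection of Theorem 4.1(1) or Theorem 4.2. If $\mathcal A$ is $(\varepsilon',\delta')$-node-DP on $(D+k)$-bounded graphs, then $\mathcal A\circ\mathcal P$ is $(\varepsilon+\varepsilon',\delta+\delta')$-node-DP on all inputs. It agrees with $\mathcal A$ on $D$-bounded inputs.*

*Proof.* Fix $G=G'_{-v^*}$ and view the computation as having two stages. The first releases the projected graph restricted to $V(G)$, and is $(\varepsilon,\delta)$-indistinguishable.

The second samples the full projection conditionally on this release and runs $\mathcal A$. If the release has probability zero, it uses the released graph itself. For each release, the two possible inputs to $\mathcal A$ are equal or are $(D+k)$-bounded node-neighbors. Basic composition proves privacy, and the projection property gives the last claim. ∎

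### 4.4 Incentives for every participant

Suppose there are $n$ agents, each with capacity $C\le n$. Each reports an ordered list of acceptable partners, and two agents can be matched if each lists the other. An agent's utility is additive over its partners. Its values are positive and consistent with its true order on acceptable partners, and nonpositive on the others. Let $M_u$ be the largest value that $u$ assigns to a set of at most $C$ partners.

The next argument follows the route from privacy to truthfulness in [MT07, KMRW15].

**Corollary 4.4.** *There is a constant $c$ such that the following holds for $\alpha\in(0,1)$ and $C\ge c\,\alpha^{-4}\log^{11}n$. A polynomial-time mechanism always returns a $C$-bounded matching that is $(1-\alpha)C$-pairwise-stable for the reported lists. For every agent $u$, every misreport, and all reports of the others,*

$$\mathbb E[\text{utility when truthful}]\ge(1-\alpha)\,\mathbb E[\text{utility when misreporting}]-n^{-10}M_u.$$

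*Proof.* Use positions in the reported lists as scores, with $J=n$. Apply Theorem 3.1 with the rules of Theorem 4.2 and with

$$D=C,\qquad\varepsilon=\alpha/4,\qquad\delta=n^{-10}/2,\qquad b_u=C-k.$$

For large $c$ we have $k\le\alpha C/2$. This gives feasibility and pairwise stability.

Say that $v$ *makes an offer* to $u$ if $v$ lists $u$ and $\mathrm{sc}_v(u)\ge p_v$. Let $F\in[0,M_u]$ be the largest value to $u$ of at most $C$ offers. Then $F$ is a fixed function of the other agents' prices.

Under any report, the utility of $u$ is at most $F$. Under the truthful report, $u$ receives either all its acceptable offers or at least the best $C-k$ of them. Its utility is then at least $(1-k/C)F$.

Deleting $u$ gives the same market under both reports. Two applications of stability yield

$$\mathbb E_{\rm misreport}F\le e^{2\varepsilon}\,\mathbb E_{\rm truth}F+(1+e^\varepsilon)\delta M_u.$$

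The claim follows from $(1-k/C)e^{-2\varepsilon}\ge1-\alpha$ and $(1+e^\varepsilon)e^{-2\varepsilon}\le2$. ∎

Large capacities alone would not give this guarantee.

**Proposition 4.5.** *For every $C\ge1$ and $\eta\in(0,1)$, there is a market of $4C$ agents with the following property. Under any mechanism that always returns a $C$-bounded, $C$-pairwise-stable matching, some agent has expected truthful utility at most $(1+2\eta)C/2$ and can secure utility at least $C$ by misreporting.*

*Proof.* Take the complete bipartite graph between $U_1\cup U_3$ and $U_2\cup U_4$, where each group has $C$ agents. With indices modulo $4$, members of $U_i$ have values in $[1,1+\eta]$ for $U_{i+1}$ and in $(0,\eta]$ for $U_{i-1}$.

Each edge creates total value at most $1+2\eta$, and a matching has at most $2C^2$ edges. So some agent $u$ has expected utility at most $(1+2\eta)C/2$. By symmetry, assume $u\in U_1$. Let $u$ list only $U_2$.

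Every $v\in U_{i+1}$, for $i\in\{1,3\}$, must now have $C$ partners. Otherwise $v$ is not matched to some member of $U_i$, who ranks $v$ among its top $C$. That omitted edge violates pairwise stability.

The matching therefore has $2C^2$ edges, and every agent is full. In particular, $u$ receives all of $U_2$. ∎

## 5 A Lower Bound on the Degree Slack

We show that the slack in Theorem 4.2, and hence in Theorem 3.1, cannot be substantially reduced. The proof embeds counting queries in a market and applies the fingerprinting method [BUV14, BSU17].

**Theorem 5.1.** *Let $n,J\ge4D^2$, $\varepsilon\in(0,1)$ and $\delta\le\varepsilon/(5\sqrt D)$. Suppose an $(\varepsilon,\delta)$-distributionally node-stable algorithm on scored graphs always returns a $(D+k)$-bounded, $D$-pairwise-stable subgraph. Then*

$$3k+1\ge\min\Big\{D,\ \frac{\sqrt D}{6\varepsilon}\Big\}.$$

*Proof.* Put $N=3k+1$, and assume $N\le D$. Given $x\in\{\pm1\}^{N\times D}$, create $N$ row vertices and $D$ column vertices. Join row $i$ to column $j$ when $x_{ij}=1$. Give each column $D+k+1$ leaves of its own. Fix the scores independently of $x$, with every column preferring rows to leaves. This uses at most $4D^2$ vertices.

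Pairwise stability forces every row edge to be kept. Each column must drop a leaf, so its output degree lies in $[D,D+k]$. The number of leaves it keeps therefore determines its number of row neighbors to within $k/2$. From the kept leaf edges alone, we obtain estimates $f_j\in[-1,1]$ with

$$\Big|f_j-\frac1N\sum_ix_{ij}\Big|\le\frac kN\le\frac13.$$

Draw each $\pi_j$ independently and uniformly from $[-1,1]$. Then draw the entries $x_{ij}$ independently with means $\pi_j$. The polynomial $g_j(t)=\mathbb E[f_j\mid\pi_j=t]$ satisfies $|g_j(t)-t|\le1/3$. Differentiating the product distribution and integrating by parts gives

$$\mathbb E\Big[f_j\sum_i(x_{ij}-\pi_j)\Big]=\frac12\int_{-1}^1(1-t^2)g'_j(t)\,dt=\int_{-1}^1t\,g_j(t)\,dt\ge\frac13.$$

Thus $Z_i=\sum_jf_j(x_{ij}-\pi_j)$ satisfies $\sum_i\mathbb EZ_i\ge D/3$.

Define $\widetilde Z_i$ in the same way, but run the algorithm with row $i$ deleted. Given $\pi$, this run is independent of row $i$. So $\widetilde Z_i$ has mean zero and variance at most $D$. Its positive and negative parts have the same expectation, which is at most $\sqrt D/2$.

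Both $Z_i$ and $\widetilde Z_i$ have magnitude at most $2D$. Applying node stability to their positive and negative parts, for each fixed $(x,\pi)$, gives

$$\mathbb EZ_i\le(e^\varepsilon-e^{-\varepsilon})\frac{\sqrt D}2+4D\delta\le2\varepsilon\sqrt D.$$

Summing over $i$ yields $N\ge\sqrt D/(6\varepsilon)$. ∎

When $\varepsilon\ge D^{-1/2}$, the term $1/\varepsilon^2$ in our upper bound is at most $\sqrt D/\varepsilon$. In that range, and for $\delta$ as in Theorem 5.1, the two bounds agree up to powers of $\log(nJ/\delta)$.
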